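# Which Training Tasks Let a Nonlinear Transformer Generalize in Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is useful because a model trained on some tasks can solve others. We determine which sets of training tasks have this effect in the model of Li et al. (2024): a Transformer with softmax attention and a ReLU MLP, and tasks that each separate two of $M$ patterns. The training tasks form a graph on the patterns. We find every minimum-norm Transformer that fits them, and show that its attention solves a vector coloring problem on this graph. Almost all tasks are then solved as robustly as the training tasks if and only if Szegedy's variant of the Lovász theta function of the graph is $o(M)$. A random regular set of $3M$ tasks gives vanishing error on balanced prompts, whereas some sets of $M(M-2)$ tasks leave every unseen task at chance. Finally, we prove that gradient flow with small weight decay on all four weight matrices first solves every task and then approaches the minimum-norm models. Generalization can therefore be transient even when labels cannot be memorized.

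## 1. Introduction

A Transformer performs ICL when it predicts the label of a query from labeled examples in its prompt. Li et al. (2024) analyzed how this ability is trained when both attention and the MLP are nonlinear. Each of their tasks assigns the label $+1$ to one pattern and $-1$ to another. They prove generalization to all $M(M-1)$ tasks provided that every pattern receives each label in equally many training tasks.

Their key and query matrices start as multiples of the identity. Attention thus already prefers the examples that match the query, on seen and unseen tasks alike, and the analysis shows that training strengthens this preference for a bounded time. It does not separate what the tasks teach from what the initialization supplies. This leaves the following question.

> *What does a set of training tasks itself teach a Transformer, and exactly which sets lead to generalization in context?*

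### 1.1 Major Contributions of This Work

1. **An exact description of the trained Transformer.** We solve the nonconvex minimum-norm problem over the query, key, value and MLP matrices jointly. The MLP reads only labels, and attention solves a semidefinite program on the task graph.

2. **A necessary and sufficient condition on the training tasks.** Robust in-domain generalization is governed by a theta function of the graph. For random regular task sets we find the exact threshold of robustness. Out-of-domain generalization, for the shifts considered by Li et al., holds exactly when no task is withheld.

3. **Convergence of training, and transient ICL.** For every regular task graph, gradient flow with weight decay passes through a model that solves all tasks and ends near the minimum-norm models. On a connected bipartite graph, about half of all tasks are lost on the way.

| Work | Nonlinear attention and MLP | Model analyzed | Training tasks |
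|---|---|---|---|
| Li et al. (2024) | ✓ | SGD, finite time | sufficient condition |
| Frei & Vardi (2025); Yoon & Yun (2026) | | maximum margin | independent random tasks |
| This work | ✓ | minimum norm; limit of training | necessary and sufficient condition |

*Table 1. The closest results on in-context classification.*

### 1.2 Related Work

**Task diversity and transience.** Raventós et al. (2023) observed a task diversity threshold for ICL. Wu et al. (2024) and Kwon et al. (2026) analyze the effect of task diversity in regression. Frei & Vardi (2025) and Yoon & Yun (2026) treat classification by linear attention, the latter with imbalanced prompts. Singh et al. (2023) found that ICL can fade during training. Nguyen & Reddy (2025) and Cagnetta & Christensen (2026) explain this through a competing solution that memorizes or specializes. In our setting labels must always be read from the prompt, and what fades is the ability to tell patterns apart.

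**Implicit bias of attention.** Weight decay on two factors penalizes the nuclear norm of their product (Srebro et al., 2004). Tarzanagh et al. (2023) derive a nuclear-norm maximum-margin problem for key and query matrices with a fixed prediction head, and Kobayashi et al. (2024) study the resulting low rank. Our program (4) is of this type. The new steps are its exact derivation with a trained MLP and its solution in terms of the task graph.

**Vector colorings.** The graph parameters are due to Lovász (1979), Szegedy (1994) and Karger et al. (1998). Banks et al. (2019) estimate the theta function of random regular graphs. Le et al. (2026) obtain theta certificates from embeddings trained on given colorings. Here no coloring is supplied.

## 2. Problem Formulation

The relevant patterns $e_1,\dots,e_M$, any number of irrelevant patterns $\nu_k$, and the label embedding $e_y$ form an orthonormal basis. An input with pattern $i$ is $x=e_i+\kappa\nu_k$, with $k$ random and $\kappa$ uniform on $[-\frac12,\frac12]$. An example with label $y$ is the token $x+ye_y$.

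A *prompt for the pair* $(i,j)$ has a query with pattern $i$ and a uniformly random label $z\in\{\pm1\}$. Its context has $n_i\ge1$ examples with pattern $i$ and label $z$, and $n_j\ge1$ examples with pattern $j$ and label $-z$. It is *balanced* if $n_i=n_j$.

With the context tokens as the columns of $P$, the **learning model** is
$$F(\Psi;P)=a^\top \mathrm{ReLU}\big(W_OW_VP\,\mathrm{softmax}(P^\top W_K^\top W_Q\,x_{query})\big).\tag{1}$$
Here $\Psi=(W_Q,W_K,W_V,W_O)$. The matrices $W_Q,W_K$ have $m_a\ge 2M$ rows, $W_V$ is square, and $W_O$ has an even number $m$ of rows. The vector $a$ is fixed, with first half $1/m$ and second half $-1/m$. Put $\omega=2\sqrt m$.

### 2.1 Training on a Task Graph

The *task graph* $G$ on $[M]$ has an edge $i\sim j$ when the two tasks that separate $i$ from $j$ are used in training. A $d$-regular graph thus has $dM$ tasks. For such task sets, the condition of Li et al. says exactly that $G$ is regular.

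A training prompt uses a uniform ordered pair $i\sim j$. Its counts $(n_i,n_j)$ follow a fixed exchangeable law with finite support. Let $\Delta$ be the largest value of $\log(n_i/n_j)$ in that support.

A **trained model** is any minimizer of
$$N(\Psi)=\tfrac12\big(\|W_Q\|_F^2+\|W_K\|_F^2+\|W_V\|_F^2+\|W_O\|_F^2\big)\quad\text{subject to}\quad \mathbb E(1-zF)_+=0.\tag{2}$$

These prompts are the case $\alpha=1$ of Li et al., in which the context contains only the two patterns of the task. When $\alpha<1$, randomly labeled distractors make prompts of every task occur in training with positive probability.

### 2.2 Generalization Evaluation

The *hinge error* is $\mathbb E(1-zF)_+$ for a uniform pair $i\ne j$ under the training law of the counts.

We also measure robustness to imbalanced prompts. The *tolerance* of $(i,j)$ is the supremum of $\delta\geq0$ such that $zF>0$ on all its prompts, of any length, with $|\log(n_i/n_j)|<\delta$. For $\theta\in[0,1)$, let $\mathcal E_\theta$ be the fraction of pairs $i\neq j$ whose tolerance is at most $\theta$ times the least tolerance of a training pair. For trained models, $\mathcal E_0$ is the classification error on balanced prompts, with ties counted as errors.

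### 2.3 Training Algorithm

For the dynamics we use balanced prompts without irrelevant patterns, and run gradient flow on
$$J=\tfrac{\omega}{2}\,\mathbb E(1-zF)_+^2+\lambda N.$$
The factor $\omega$ only fixes units. Gradient flow means any limit of gradient descent as the step size tends to zero. The initialization is as follows.

- $W_V=2I$.
- The first $m/2$ rows of $W_O$ have independent $\mathcal N(0,1/m)$ entries. Row $r+m/2$ is row $r$ with its label entry negated.
- $W_K$ and $W_Q$ have zero label columns. Their pattern blocks are $\sqrt{4\log m}\,I_{m_a\times M}$ plus independent Gaussian noise, of any standard deviation in $(0,1/(4\sqrt{m_a})]$.

Attention therefore starts as an almost perfect matcher on all tasks, including the unseen ones.

## 3. Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Training produces a coloring.** The model has to distinguish only patterns that share a task. It can save norm by representing other patterns similarly.

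**P2. Generalization occurs when the saving is negligible.** The theta function measures the available saving. A large number of tasks does not rule it out.

**P3. Weight decay erases a good initialization.** The final model is described by the task graph, even if the initial attention is right for every task.

### 3.2 The Modeling of Training Tasks

Throughout, $C$ is a sufficiently large absolute constant.

**Condition 3.1.** $M\ge C$, $m\ge CM^2(1+\Delta)^2$, and $G$ contains at least $M/4$ disjoint edges.

Every regular graph of positive degree has that many disjoint edges: take a maximal matching.

**Definition 3.2** (Szegedy's theta function). Let
$$\vartheta^+(G)=\max\{\mathbf 1^\top Z\mathbf 1:\ Z\succeq0,\ \operatorname{tr}Z=1,\ Z_{ij}\le0\text{ for } i\sim j\},\qquad \psi=\vartheta^+(G)/M.\tag{3}$$

### 3.3 In-Domain and Out-of-Domain Generalization

**Theorem 3.3** (In-Domain Generalization). *Under Condition 3.1, every trained model satisfies*
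$$\mathcal E_\theta\le\frac{88\,\psi}{(1-\theta)^2}\quad\text{for all }\theta\in[0,1),\qquad\qquad \mathcal E_{1-\psi^2/4}\ge\frac{\psi^4}{96}-\frac1M.$$
*Hence, as $M\to\infty$,*
$$\mathcal E_\theta\to0\ \text{ for every }\theta<1\quad\Longleftrightarrow\quad\vartheta^+(G)=o(M).$$
*If $m=\Theta(M^2)$ and the law of the counts is fixed, both statements are equivalent to the hinge error tending to zero.*

*Remark.* The independence number is at most $\vartheta^+$, so $\psi\ge1/(d+1)$ at average degree $d$. Disjoint cliques of size $d+1$ attain this bound. The conclusion therefore needs a superlinear number of tasks, and any superlinear number suffices if the tasks are well chosen.

With linearly many random tasks, the model retains an exactly computable part of its robustness.

**Theorem 3.4** (Random Tasks). *Fix $d\ge3$, let $G$ be a uniformly random $d$-regular graph, and assume Condition 3.1. Put*
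$$\theta_d=\frac{d}{d+2\sqrt{d-1}}.$$
*In probability as $M\to\infty$, uniformly over trained models, $\mathcal E_\theta\to0$ for $\theta<\theta_d$ and $\mathcal E_\theta\to1$ for $\theta>\theta_d$. In particular, $3M$ random tasks give vanishing error on balanced prompts.*

**Proposition 3.5** (Structured Tasks). *Under Condition 3.1, every trained model behaves as follows on balanced prompts.*

1. *If $G$ is connected, regular and bipartite, then $F=0$ whenever $i$ and $j$ are on the same side.*
2. *If $G$ is complete multipartite with equal parts, then $F=0$ on every unseen task. Parts of size two give $M(M-2)$ training tasks.*
3. *If $G$ is an odd cycle, every task is classified correctly.*

A cycle of tasks thus generalizes to all tasks when $M$ is odd, and fails on about half of them when $M$ is even.

Following Li et al., an *out-of-domain task* separates two orthonormal vectors in $\mathrm{span}(e_1,\dots,e_M)$ whose coordinate sums are at least $1$.

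**Theorem 3.6** (Out-of-Domain Generalization). *Assume Condition 3.1 and use balanced test prompts. If $G$ is complete, every trained model classifies every out-of-domain task correctly. If even one edge is missing, every trained model has $F=0$ on some out-of-domain task.*

### 3.4 ICL Along the Training Trajectory

**Theorem 3.7** (Training Dynamics). *Let $G$ be regular of positive degree, $M\ge C$, and $CM^2\log^2M\le m\le M^3$. With probability tending to one as $M\to\infty$, the flow of Section 2.3 has the following properties for all sufficiently small $\lambda>0$.*

1. *At some time, its hinge loss is $O(m^{-1/2})$ on the balanced prompts of every pair $i\neq j$.*
2. *It converges to a point $\Psi_\lambda$ whose distance from the set of trained models tends to zero as $\lambda\to0$.*

*Remark.* Part 1 agrees with the finite-time guarantee of Li et al., which uses no weight decay. Part 2 shows that such a guarantee need not last. For the graphs in Proposition 3.5(2), the hinge loss on every unseen task falls to $O(m^{-1/2})$ and then rises to nearly $1$, while the training loss stays near zero.

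## 4. The Mechanism of ICL by the Trained Transformer

### 4.1 The MLP Reads Labels and Attention Solves a Graph Problem

For $X\in\mathbb R^{M\times M}$, define the *gap* $\gamma_{ij}(X)=X_{ii}-X_{ji}$. With $\|\cdot\|_*$ the nuclear norm, let
$$\Lambda=\min\{\|X\|_*:\ \gamma_{ij}(X)\ge1\text{ for all ordered pairs } i\sim j\}.\tag{4}$$
Define $s_*>0$ and $c_*$ by $2\sinh^2(s_*/2)=\omega/\Lambda$ and $c_*=\coth(s_*/2)$.

**Theorem 4.1.** *Under Condition 3.1, the minimum in (2) is $N_*=\Lambda(s_*+\Delta)+\omega c_*$. The functions computed by trained models are exactly*
$$F=\varsigma c_*\,e_y^\top P\,\mathrm{softmax}\big(\varsigma(s_*+\Delta)P^\top Xx_{query}\big),$$
*where $\varsigma\in\{\pm1\}$ and $X$ is a solution of (4), padded with zeros.*

On a prompt for any pair $(i,j)$, seen or unseen, this gives
$$zF=c_*\tanh\frac{(s_*+\Delta)\gamma_{ij}(X)+\varsigma\log(n_i/n_j)}2.\tag{5}$$
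So the tolerance of $(i,j)$ is $(s_*+\Delta)\max(\gamma_{ij},0)$. Some constraint of (4) is tight, and hence **$\mathcal E_\theta$ is the fraction of pairs $i\neq j$ with $\gamma_{ij}\le\theta$.**

### 4.2 Self-Attention Is a Vector Coloring

A *vector $k$-coloring* assigns unit vectors to the vertices, with inner product at most $-1/(k-1)$ on each edge. The least such $k$ is the vector chromatic number $\chi_v$.

**Corollary 4.2.** *If $G$ is vertex-transitive and has an edge, then $\psi=1/\chi_v$. The solutions of (4) are exactly $1-1/\chi_v$ times the Gram matrices of optimal vector colorings.*

For these graphs, a task fails on balanced prompts precisely when its two patterns receive the same vector.

## 5. Conclusion

In this model the training tasks teach the Transformer a vector coloring, and a theta function decides whether that coloring serves unseen tasks. The results concern one layer, one head, orthonormal patterns, and task sets containing both labelings of each pair. The convergence theorem also needs the prompts and initialization of Section 2.3, and gives no rate. Convergence from arbitrary initializations and the effect of rare distractors remain open.

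## A. Proof Sketch

The MLP could reduce the work of attention by reading patterns. A dual solution of (4) bounds the saving, which is smaller than the cost by a factor of order $\sqrt M$. This gives Theorem 4.1.

For Theorem 3.3, adjacent patterns must have distant representations. When $\psi$ is small, a packing inequality prevents many representations from fitting in any ball of radius appreciably below one. Most gaps are then at least nearly one.

For random graphs, a dominant direction of the queries would be a bounded almost eigenvector. This is impossible because almost eigenvectors are Gaussian.

For the dynamics, the neurons first align with the label while attention barely moves. An energy bound then preserves the activation pattern, and the initial noise rules out non-optimal limits.

## B. Proofs of the Main Theorems

### B.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We use the identity $\|X\|_*=\min_{K^\top Q=X}\frac12(\|K\|_F^2+\|Q\|_F^2)$.

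A solution $X$ of (4) is always factored as $K^\top Q$ with $\|K\|_F^2=\|Q\|_F^2=\Lambda$. The columns are $k_i,q_i$. Put $K_\pm=(K\pm Q)/2$, with columns $k_i^\pm$. For weights $\pi\ge0$ on ordered adjacent pairs, let $L_\pi=\sum\pi_{ij}(e_i-e_j)e_i^\top$, so that $\langle L_\pi,X\rangle=\sum\pi_{ij}\gamma_{ij}(X)$.

The next three lemmas are proved in Appendix C.

**Lemma B.1** (Duality). *We have $\Lambda=\max\{\sum\pi_{ij}:\pi\geq 0,\ \|L_\pi\|\le1\}\le M$, and $\Lambda\ge M/4$ under Condition 3.1. For any optimal $X$ and $\pi$,*
$$Q=KL_\pi,\qquad K=QL_\pi^\top,\qquad |q_i|^2=(L_\pi)_{ii}\le1.$$

**Lemma B.2** (Packing). *For any optimal $X$ and any vector $p$, we have $\frac1M\sum_i(1-|k_i^+-p|^2)_+\le\psi$. Moreover,*
$$M(1-\psi)+\|K_-\|_F^2\le\Lambda\le M\sqrt{1-\psi^2}.$$

**Lemma B.3** (Regular Graphs). *Let $G$ be $d$-regular, with adjacency matrix $A_G$ and least eigenvalue $-d'$. Put $L=(dI-A_G)/(d+d')$, so that $0\preceq L\preceq I$. For any optimal $X$,*
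$$\Lambda-\frac{Md}{d+d'}=\sum_{(i,j):\,i\sim j}\frac{\gamma_{ij}-1}{d+d'}+\operatorname{tr}K_+(I-L)K_+^\top+\operatorname{tr}K_-(I+L)K_-^\top.$$

We use the following published results. For fixed $d\ge3$, let $G$ be a random $d$-regular graph.

**(F1)** With probability tending to one, $d'\le2\sqrt{d-1}+o(1)$ (Friedman, 2008). Also, for each fixed radius, the balls around all but $o(M)$ vertices are trees.

**(F2)** (Backhausz & Szegedy, 2019, Theorem 1.) For every $\epsilon>0$ there is $\delta>0$ such that, for large $M$, the following holds with probability at least $1-\epsilon$. For every unit $\phi\perp\mathbf 1$ with $|A_G\phi-\mu\phi|\le\delta$ for some $\mu$, the empirical law of the entries of $\sqrt M\phi$ is within $\epsilon$ of some $\mathcal N(0,\sigma^2)$, $0\le\sigma\le1$. Distance is measured in a fixed metric for weak convergence.

**(F3)** (Kurdyka, 1998.) A bounded gradient trajectory of a $C^1$ function definable in an o-minimal structure, such as the real exponential field, converges to a critical point.

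In B.2 and B.6, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in all else. Implied constants are absolute.

### B.2 Proof of Theorem 4.1

**Construction.** Take $W_K^\top W_Q=\varsigma(s_*+\Delta)X$ and $W_OW_V=2\varsigma c_*\,\mathrm{sign}(a)e_y^\top$, each factored with least norm. This model computes the stated function, has zero loss by (5), and has $N=N_*$. Since $s_*$ minimizes $\Lambda s+\omega\coth(s/2)$, comparison with $s=C^{1/4}$ gives $N_*\le(1+o(1))\omega$.

Now let $\Psi$ have zero loss and $N\le N_*$. By continuity, $zF\ge1$ on the training prompts with all $\kappa=0$. We use only these prompts.

Let $W$ be the pattern block of $W_K^\top W_Q$. Write the pattern and label columns of $W_OW_V$ as $\omega[U,w]$, and let $r=\|[U,w]\|_*$. Then
$$N\ge\|W\|_*+\omega r,\qquad r\le1+o(1).\tag{6}$$
If the attention output has pattern part $x$ and label part $y\in[-1,1]$, then $F=\omega a^\top\mathrm{ReLU}(Ux+wy)$. The map $\omega a^\top\mathrm{ReLU}(\cdot)$ is 2-Lipschitz.

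**Step 1: the MLP nearly ignores patterns.** Let $g(y)=\omega a^\top\mathrm{ReLU}(wy)$. One of the $M/4$ disjoint edges has columns satisfying $|U_i|^2+|U_j|^2\le16/M$. On its prompts $F=g(y)+o(1)$, and both labels occur. As $g$ is positively homogeneous, there is a sign $\varsigma$ with
$$c_z:=z\,g(\varsigma z)\ge1-o(1)\qquad(z=\pm1).$$
Cauchy–Schwarz gives $|g(\pm1)|\le\sqrt2\,|\mathrm{ReLU}(\pm w)|$, so $c_+^2+c_-^2\le2|w|^2$. Write $c_z=\bar c+z\delta$. Then $\bar c\le|w|$. Since $|w|^2+\|U\|_F^2\le r^2$, we get $c_\pm=1+o(1)$, $|w|=1+o(1)$ and $\|U\|_F=o(1)$.

**Step 2: the cost of reading patterns.** Write $U=wu^\top+U^\perp$ with $w^\top U^\perp=0$. Let $\sigma_k$ be the singular values of $[U,w]$. The sum $\sum_{k<k'}\sigma_k^2\sigma_{k'}^2$ equals the sum of the $2\times2$ principal minors of its Gram matrix. The minors involving $w$ add up to $|w|^2\|U^\perp\|_F^2$. Hence
$$r^2\ge|w|^2+\|U\|_F^2+2|w|\|U^\perp\|_F=(|w|+\|U^\perp\|_F)^2+|w|^2|u|^2,$$
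and so
$$r\ge|w|+\|U^\perp\|_F+|u|^2/3.\tag{7}$$

**Step 3: the benefit on one edge.** Fix $i\sim j$ and choose counts with $\varsigma\log(n_i/n_j)=-\Delta$. For the label $z$, write the attention masses on patterns $i$ and $j$ as $(1\pm\varsigma\tau_z)/2$. The contribution of labels to the logit gap is odd in $z$. Therefore
$$\operatorname{artanh}\tau_++\operatorname{artanh}\tau_-=\varsigma\gamma_{ij}(W)-\Delta.\tag{8}$$

Put $\xi=(u_i+u_j)/2$, $\zeta=(u_i-u_j)/2$ and $\eta=|U_i^\perp|+|U^\perp_j|$. We have $y=\varsigma z\tau_z$ and $u^\top x=\xi+\varsigma\tau_z\zeta$. From $1\le zF\le z\,g(y+u^\top x)+2\eta$ we get
$$\tau_z(1+z\zeta)+\varsigma z\xi\ge\frac{1-2\eta}{c_z},\qquad\text{so}\qquad\tau_z\ge\frac{1/c_z-\varsigma z\xi}{1+z\zeta}-3\eta>0.$$
Averaging over $z$ cancels the first-order terms in $u$:
$$\frac{\tau_++\tau_-}2\ge\frac1{1-\zeta^2}\Big(\frac1{\bar c}+\frac{\delta^2+\bar c\zeta\delta}{\bar c(\bar c^2-\delta^2)}+\varsigma\zeta\xi\Big)-3\eta\ \ge\ \frac1{\bar c}-\epsilon_i-\epsilon_j,$$
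where $\epsilon_i=u_i^2+3|U_i^\perp|$. The last inequality uses $\delta^2+\bar c\zeta\delta\ge-\bar c^2\zeta^2/4$ and $\zeta^2+|\zeta\xi|\le u_i^2+u_j^2$.

The function $2\operatorname{artanh}$ is convex on $(0,1)$. At $1/c_*$ it has value $s_*$ and slope $c_*^2\omega/\Lambda$. Thus (8) gives
$$\varsigma\gamma_{ij}(W)\ge s_*+\Delta+\frac{c_*^2\omega}\Lambda\Big(\frac1{\bar c}-\frac1{c_*}-\epsilon_i-\epsilon_j\Big).\tag{9}$$

**Step 4: summation.** Take an optimal $\pi$ and put $\Pi_i=\sum_j(\pi_{ij}+\pi_{ji})$. Then $\Pi=2\operatorname{diag}(L_\pi)-L_\pi\mathbf 1$, so $|\Pi|\le3\sqrt M$ and
$$\frac1\Lambda\sum_i\Pi_i\epsilon_i\le\frac{12}{\sqrt M}\big(|u|^2+3\|U^\perp\|_F\big).$$
Sum (9) with weights $\pi$, use $\|W\|_*\ge\varsigma\langle L_\pi,W\rangle$, and apply (6) and (7):
$$N\ge\Lambda(s_*+\Delta)+\omega\Big(\bar c+\frac{c_*^2}{\bar c}-c_*\Big)+\omega(|w|-\bar c)+\frac\omega4\big(|u|^2+\|U^\perp\|_F\big)\ge N_*.$$

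Equality must hold throughout. So $U=0$ and $|w|=\bar c=c_*$, which forces $c_+=c_-$ and $g(y)=\varsigma c_*y$. Equality in (6) forces the non-pattern columns of $W_K,W_Q$ and the irrelevant columns of $W_V$ to vanish. By (9), $\varsigma W/(s_*+\Delta)$ is feasible for (4), and its nuclear norm is $\Lambda$. ∎

### B.3 Proof of Theorem 3.3

Let $i,j$ be independent and uniform. Since $\gamma_{ii}=0$,
$$\Pr[\gamma_{ij}\le\theta]-1/M\le\mathcal E_\theta\le\Pr[\gamma_{ij}\le\theta].$$

**Upper bound.** We have $\mathbb E|k_i^+|^2\le\Lambda/M\le1$. Together with Lemma B.2, this shows that each of $\mathbb E(1-|k_i^+|^2)_+$, $\mathbb E(|k_i^+|^2-1)_+$ and $\mathbb E|k_i^-|^2$ is at most $\psi$. Write
$$1-\gamma_{ij}=(1-|k_i^+|^2)+|k_i^-|^2+\langle k_j^-,q_i\rangle+\langle k_j^+,q_i\rangle.$$
Let $\eta=1-\theta$. If $\gamma_{ij}\le\theta$, one of the four terms is at least $\eta/4$. By Markov's inequality and $|q_i|\le1$, the first three events have probabilities at most $4\psi/\eta$, $4\psi/\eta$ and $16\psi/\eta^2$.

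In the fourth event,
$$|k_j^+-\tfrac\eta4q_i|^2\le|k_j^+|^2-\eta^2/16.$$
So either $|k_j^+|^2\ge1+\eta^2/32$ or $|k_j^+-\frac\eta4q_i|^2\le1-\eta^2/32$. Each has probability at most $32\psi/\eta^2$. For the second, condition on $i$ and use Lemma B.2 with $p=\eta q_i/4$. The total is at most $88\psi/\eta^2$.

**Lower bound.** By Lemma B.2,
$$\mathbb E\gamma_{ij}=\tfrac1M\big\langle I-\tfrac1M\mathbf 1\mathbf 1^\top,X\big\rangle\le\Lambda/M\le1-\psi^2/2.$$
Also $\mathbb E\gamma_{ij}^2\le\mathbb E|k_i-k_j|^2\le2$. For $\theta=1-\psi^2/4$ we obtain $\mathbb E(\theta-\gamma_{ij})_+\ge\psi^2/4$ and $\mathbb E(\theta-\gamma_{ij})^2\le6$. Cauchy–Schwarz gives $\Pr[\gamma_{ij}\le\theta]\ge\psi^4/96$. The equivalence follows because $\mathcal E_\theta$ is monotone in $\theta$.

**Hinge error.** If $m=\Theta(M^2)$, then $s_*$ stays in a compact subset of $(0,\infty)$. By (5), the expected loss on $(i,j)$ is $O(\min\{1,(1-\gamma_{ij})_+\})$. If $\gamma_{ij}\le\theta<1$, this loss is at least a positive constant depending on $\theta$, since the counts with $\varsigma\log(n_i/n_j)=-\Delta$ have fixed positive probability. So the hinge error tends to zero exactly when every $\mathcal E_\theta$ does. ∎

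### B.4 Proof of Theorem 3.4

All estimates hold with probability tending to one, simultaneously for all optimal $X$.

**Step 1: the value.** We use a standard local construction (see Banks & Trevisan, 2019). Fix $h$, and let $v_i$ be the unit vector proportional to
$$\sum_{n:\ \mathrm{dist}(i,n)\le h}\big(-1/\sqrt{d-1}\big)^{\mathrm{dist}(i,n)}e_n.$$
If the ball of radius $h+1$ around $i$ is a tree, then for each $j\sim i$,
$$\langle v_i,v_j\rangle=-b_h,\qquad b_h=\frac{2h/\sqrt{d-1}}{1+hd/(d-1)}.$$
Divide the Gram matrix by $1+b_h$, and add $1$ to the diagonal entries of the $o(M)$ other vertices. The result is positive semidefinite and feasible for (4), with trace $M/(1+b_h)+o(M)$. Letting $h\to\infty$ gives $\Lambda\le(\theta_d+o(1))M$.

By (F1), the left side of Lemma B.3 is at most $o(M)$. Its three terms are nonnegative, so each is $o(M)$, and $d/(d+d')\to\theta_d$. Since $(I-L)^2\preceq I-L$,
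$$\|K(I-L)\|_F^2+\|Q(I-L)\|_F^2=o(M).\tag{10}$$

**Step 2: the diagonal.** We have $\langle KLe_i,q_i\rangle=\sum_{j\sim i}\gamma_{ij}/(d+d')$. Using (10), $|q_i|\le1$ and the bound on the first term of Lemma B.3, we obtain $\sum_i|X_{ii}-\theta_d|=o(M)$.

**Step 3: no direction dominates.** We claim that $\|Q\|^2=o(M)$. Fix $\epsilon>0$, and suppose that $\phi=Q^\top\xi$ has $|\phi|^2\ge\epsilon M$ for a unit vector $\xi$. The entries of $\phi$ are bounded by $1$, and $|(I-L)\phi|=o(\sqrt M)$ by (10). As $L\mathbf 1=0$, their mean is $o(1)$.

Center $\phi$ and normalize it to a unit vector $\tilde\phi$. Then $|A_G\tilde\phi+d'\tilde\phi|=o(1)$. The empirical law of $\sqrt M\tilde\phi$ has mean zero, variance one, and support in $[-2/\sqrt\epsilon,2/\sqrt\epsilon]$. Such laws form a weakly compact set containing no Gaussian, degenerate or otherwise. This set has positive distance from the Gaussians in (F2). So such a $\phi$ exists with probability tending to zero.

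Consequently $\sum_{i,j}X_{ji}^2\le\|K\|_F^2\|Q\|^2=o(M^2)$. With Step 2, the average of $|\gamma_{ij}-\theta_d|$ over all pairs tends to zero. ∎

### B.5 Proof of Theorem 3.6

By Theorem 4.1, a balanced prompt with patterns $\mu',\mu''$ and query $\mu'$ satisfies (5) with gap $(\mu'-\mu'')^\top X\mu'$.

If $G$ is complete, its optimal vector coloring is the regular simplex. Corollary 4.2 gives $X=I-\mathbf 1\mathbf 1^\top/M$. With coordinate sums $S',S''\ge1$, the gap is $1-S'(S'-S'')/M$. This is positive because $S'^2\le M$.

Now let $i\neq j$ be nonadjacent, and let $\pi$ be optimal. By Lemma B.1, $X=L_\pi L_\pi^\top X$. As $L_\pi^\top\mathbf 1=0$, the range of $X$ lies in $\mathbf 1^\perp$. If it were all of $\mathbf 1^\perp$, then $L_\pi L_\pi^\top=I-\mathbf 1\mathbf 1^\top/M$. But the off-diagonal entries of $L_\pi$ are nonpositive, and its $(i,j)$ and $(j,i)$ entries vanish. Hence $(L_\pi L_\pi^\top)_{ij}\ge0$, a contradiction.

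So some unit $\xi\perp\mathbf 1$ has $\xi^\top X=0$. The vectors $(\mathbf 1/\sqrt M\pm\xi)/\sqrt2$ are orthonormal with coordinate sums $\sqrt{M/2}$, and both of their gaps vanish. ∎

### B.6 Proof of Theorem 3.7

We choose $\lambda$ after everything else is fixed, and write $o_\lambda(1)$ for terms that vanish with it. Put $T=\lambda^{-3/4}$ and $\ell=\sqrt{\log m}$. Note that $\lambda T=o_\lambda(1)$.

**Reduced equations.** Let $S$ negate the label coordinate, and let $D$ exchange rows $r$ and $r+m/2$. The orthogonal map
$$\Psi\mapsto(W_QS,\ W_KS,\ SW_VS,\ DW_OS)$$
commutes with gradient descent, because the data are invariant under flipping all labels. It also fixes the initialization. Hence at all times $W_K=[K,0]$, $W_Q=[Q,0]$, $W_V=\operatorname{diag}(V,v)$, and the rows of $\sqrt m\,W_O$ are $(O_r^\top,\pm o_r)$.

Write $\langle\cdot\rangle$ for the average over $r\le m/2$. Put $W=K^\top Q$ and $u_r=V^\top O_r$. For a pair $(i,j)$, let
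$$s_{ij}=\gamma_{ij}(W),\qquad\tau=\tanh(s_{ij}/2),\qquad x=\tfrac{1+\tau}2e_i+\tfrac{1-\tau}2e_j.$$
The margin $f=zF$ and the residual $\rho$ are
$$f=\omega^{-1}\big\langle\mathrm{ReLU}(u_r^\top x+o_rv\tau)-\mathrm{ReLU}(u_r^\top x-o_rv\tau)\big\rangle,\qquad\rho=(1-f)_+.$$
Let $g_r^\pm\in[0,1]$ be the derivatives of the two ReLUs, with any value allowed at zero. Let $f'=\partial f/\partial s_{ij}$, and let $\mathbb E$ average over training pairs. Define
$$A_r=\mathbb E[\rho\tau(g_r^++g_r^-)],\qquad B_r=\mathbb E[\rho(g_r^+-g_r^-)x],\qquad\Gamma=\omega\,\mathbb E[\rho f'(e_i-e_j)e_i^\top].$$
The flow is
$$\begin{aligned}\dot o_r&=vA_r-\lambda o_r,&\dot O_r&=VB_r-\lambda O_r,&\dot K&=Q\Gamma^\top-\lambda K,\\ \dot v&=\langle o_rA_r\rangle-\lambda v,&\dot V&=\langle O_rB_r^\top\rangle-\lambda V,&\dot Q&=K\Gamma-\lambda Q.\end{aligned}$$
Also $\|W_O\|_F^2=\langle|O_r|^2+o_r^2\rangle$. Put $\bar o=\langle o_r\rangle$, $\bar O=\langle O_r\rangle$, $c=\bar ov/\omega$ and $b=V^\top\bar O/\omega$.

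With probability tending to one, the initialization has the following properties.

- All $|O_{ri}|,|o_r|\le3\ell$, and $\langle o_r^2\rangle\le2$ and $\|\langle O_rO_r^\top\rangle\|\le2$.
- For each $r$, at least 2% of the edges have $O_{ri},O_{rj}\ge1$. The expected fraction exceeds 2.5%, and one entry changes it by at most $2/M$, so McDiarmid's inequality applies.
- Both noise matrices have operator norm at most $1$, and $[K\ Q]$ has rank $2M$.

Steps 1 and 2 form a continuity argument on $[0,T]$. We assume that $\rho\le2$, $c\le2$, and $s_{ij}\ge3\log m$ for all $i\ne j$, and show that these bounds stay strict.

**Step 1: the neurons align.** By regularity, $|B_{ri}|\le4/M$, and so $|B_r|\le4/\sqrt M$. For times $O(\log m)$, Grönwall's inequality keeps $\|V\|$ and $\|\langle O_rO_r^\top\rangle\|^{1/2}$ below $3$. It follows that
$$|O_r-O_r(0)|=O(\log m/\sqrt M),\qquad|(V-2I)e_i|=O(\log m/M).$$
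Since $|O_r(0)|\le3\ell\sqrt M$, at these times
$$u_{ri}=2O_{ri}(0)+o(1),\qquad|u_{ri}|\le7\ell,\qquad f=c\tau+O(\ell/\omega).\tag{11}$$

The quantity $v^2-\langle o_r^2\rangle$ starts in $[2,4]$ and decays at rate $2\lambda$. So it stays in $[1,4]$ on $[0,T]$, and $v\ge1$. Define $t_0\le2400\ell$ by $\int_0^{t_0}v\,dt=2400\ell$. Up to $t_0$, the bound $|A_r|\le4$ gives $|o_r|,v=O(\ell)$, so $\rho=1+o(1)$.

On at least 2% of the edges $u_r^\top x>0$, and there $g_r^++g_r^-\ge1$. Thus $A_r\ge1/100$ and $o_r(t_0)\ge20\ell$. Since $A_r\ge0$, we have $o_r\ge19\ell$ on $[t_0,T]$.

Call a state *aligned* if $v>0$, all $o_r>0$, and $|u_r^\top x|<o_rv\tau$ for all $r$ and all training pairs. By (11), the state is aligned from $t_0$ for as long as (11) holds. In aligned states,
$$f=c\tau+b^\top x,\qquad A_r=A:=\mathbb E[\rho\tau],\qquad B_r=B:=\mathbb E[\rho x],\qquad\dot c\ge2(A-\lambda)c.\tag{12}$$
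The following quantities then only decay, so they retain their bounds from time $t_0$:
$$|o_r-\bar o|=O(\ell),\qquad|O_r-\bar O|=O(\ell\sqrt M),\qquad|v^2-\bar o^2|=O(\ell^2).\tag{13}$$
While $c\le1/2$, (11) and (12) give $\dot c\ge c/2$. Since $c(t_0)\geq1/\omega$, the value $c=1/2$ is reached at a time $t_1\le t_0+2\log\omega=O(\log m)$.

**Step 2: all tasks are solved.** Let $t_1\le t\le T$, and suppose that the state has stayed aligned. Since $c\le2$ and $A\ge\mathbb E\rho/2$, (12) gives $c\ge0.4$ and $\int_{t_1}^t\mathbb E\rho\le2$. As $|B|\le\mathbb E\rho$, Grönwall's inequality gives $|\bar O|+\|V\|=O(1)$.

By (13), $|u_r|=O(\ell\sqrt M)$ and $o_rv\ge\omega/3$. So alignment persists, and its inequalities hold for unseen pairs too. Hence $f=c+O(1/\omega)$ on every pair. All residuals vanish once $c$ exceeds $1+O(1/\omega)$, so $c\le1+O(1/\omega)$.

In both steps $|f'|=O(1-\tau^2)=O(m^{-3})$, and $\int\mathbb E\rho=O(\log m)$. Thus $\int\|\Gamma\|\le m^{-2}$, and $K,Q$ move by $o(1)$ in operator norm. So $s_{ij}=4\log m+O(\ell)$, which closes the continuity argument.

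At some $t_2\in[t_1,T]$ we have $\mathbb E\rho\le3/T$. There $\max\rho\le3M^2/T$, so $c=1+O(1/\omega)$. This proves part 1. Moreover $\mathbb E\rho^2\le9M^2\lambda^{3/2}$, and (13) gives $N=\omega c+O(M\log m)$. Hence
$$J(t_2)\le(1+o(1))\lambda\omega.\tag{14}$$

**Step 3: alignment persists forever.** While the state is aligned, $J$ is $C^1$ and nonincreasing. By (14), $N\le(1+o(1))\omega$ and $\max\rho=o_\lambda(1)$. Also $N\ge\omega(c+|b|)$.

Averaging $f\ge1-o_\lambda(1)$ and using $|\mathbb Ex|\le2/\sqrt M$ gives $c\ge1-o(1)$. Therefore
$$c=1+o(1),\qquad|b|=o(1),\qquad\tau=1-o(1)\ \text{ on every training pair}.\tag{15}$$
By (13), $o_rv=(1+o(1))\omega$, whereas $|u_r|\le\omega|b|+O(\ell\sqrt{M\omega})=o(\omega)$. So the flow stays in a compact subset of the aligned region. By (F3), it converges to a critical point $\Psi_\lambda$. At that point $o_r=\bar o=v$, $O_r=\bar O$, and
$$A=\lambda,\qquad\langle\Gamma,W\rangle=\tfrac\lambda2(\|K\|_F^2+\|Q\|_F^2)\ge\lambda\|W\|_*.\tag{16}$$

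**Step 4: the limit has $\|\Gamma\|\le\lambda$.** Each row of $[K\ Q]$ solves the linear equation
$$\dot\xi=H(t)\xi,\qquad H=\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix}-\lambda I.$$
These rows are bounded and initially span $\mathbb R^{2M}$. So every solution is bounded.

Suppose that $H(\infty)$ has a positive eigenvalue, and let $\eta$ be the least one. Split $\xi=\xi_++\xi_-$ along its positive and nonpositive eigenspaces, and put $\Phi=|\xi_+|^2-|\xi_-|^2$. Then
$$\dot\Phi\ge2\eta|\xi_+|^2-2\|H(t)-H(\infty)\|\,|\xi|^2.$$
At late times this is at least $\eta\Phi$ whenever $\Phi>0$. That produces an unbounded solution, a contradiction.

**Step 5: the limit has $\bar O=0$ and $V=0$.** Suppose not. The equations $VB=\lambda\bar O$ and $\bar OB^\top=\lambda V$ imply that $|B|=\lambda$ and that $b$ is a positive multiple of $B$.

The entries of $B$ are nonnegative and sum to $\mathbb E\rho=(1+o(1))\lambda$. So the largest entry $B_i$ is at least $(1-o(1))\lambda$. By (15),
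$$\mathbb E[\rho\,\mathbf 1\{\text{the query is }i\}]\ge\lambda/2.\tag{17}$$

By (12) and (15), $f'$, $1-\tau$ and $e^{-s}$ agree up to constant factors on a training pair with logit gap $s$. Let $s_0\ge1$ be the least such gap. Since $W/s_0$ is feasible for (4), (16) gives
$$\lambda\Lambda s_0\le\langle\Gamma,W\rangle=\omega\,\mathbb E[\rho f's]=O(\omega\lambda s_0e^{-s_0}).$$
So some training pair has $1-\tau=\Omega(M/\omega)$. On that pair, $1-o_\lambda(1)\le f\le c\tau+b_i$, because $b_i$ is the largest entry of $b$. Hence $c+b_i\ge1+\Omega(M/\omega)$.

Any pair $(i,j)$ with $\rho>0$ satisfies $1>f=c+b_i-(1+o(1))(1-\tau)$. It therefore has $f'=\Omega(M/\omega)$. With (17), this gives $\Gamma_{ii}=\Omega(M\lambda)$, contradicting Step 4.

**Step 6: the limit $\lambda\to0$.** Put $\pi_{ij}=\omega\rho f'/(\lambda dM)$, where $d$ is the degree. Then $L_\pi=\Gamma/\lambda$, so $\pi$ is dual feasible by Step 4. The equation $A=\lambda$ reads
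$$\sum\pi_{ij}\,\frac{2\tau}{c(1-\tau^2)}=\omega.\tag{18}$$

The family $(\Psi_\lambda,\pi)$ is bounded. Take any limit point as $\lambda\to0$. There $c\tau\ge1$ on all training pairs, with equality where $\pi_{ij}>0$. In particular the hinge loss is zero and $c>1$.

Write $c=\coth(s/2)$. Then $W/s$ is feasible for (4), and by (16),
$$s\sum\pi_{ij}=\langle L_\pi,W\rangle=\tfrac12(\|K\|_F^2+\|Q\|_F^2)\ge\|W\|_*\ge s\Lambda\ge s\sum\pi_{ij}.$$
Equality holds throughout. Now (18) becomes $2\Lambda\sinh^2(s/2)=\omega$, so $s=s_*$ and $N=\Lambda s_*+\omega c_*=N_*$. By Theorem 4.1, the limit point is a trained model. ∎

## C. Proofs of Key Lemmas and Propositions

### C.1 Proof of Lemma B.1

The dual formula is Lagrange duality, which applies because $2I$ is strictly feasible. Since $I$ is feasible, $\Lambda\le M$. Weight $1/2$ on both orientations of each edge of a matching makes $L_\pi$ an orthogonal projection. So $\Lambda$ is at least the size of the matching.

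For optimal $X$ and $\pi$,
$$\Lambda\le\sum\pi_{ij}\gamma_{ij}=\langle KL_\pi,Q\rangle\le\|KL_\pi\|_F\|Q\|_F\le\Lambda.$$
Equality gives $Q=KL_\pi$, and $\gamma_{ij}=1$ wherever $\pi_{ij}>0$. The same argument applied to $\langle K,QL_\pi^\top\rangle$ gives $K=QL_\pi^\top$. Finally,
$$|q_i|^2=\langle KL_\pi e_i,q_i\rangle=\sum_j\pi_{ij}\gamma_{ij}=(L_\pi)_{ii}\le 1.\qquad∎$$

### C.2 Proof of Lemma B.2

Both parts adapt Lovász's conversions between formulations of the theta function.

On an edge,
$$2\le\gamma_{ij}+\gamma_{ji}=|k_i^+-k_j^+|^2-|k_i^--k_j^-|^2.$$
Put $p_i=k_i^+-p$ and $\eta_i=(1-|p_i|^2)_+$. If $i\sim j$ and $\eta_i,\eta_j>0$, then $|p_i-p_j|^2\ge2$ gives
$$\langle p_i,p_j\rangle\le-(\eta_i+\eta_j)/2\le-\sqrt{\eta_i\eta_j}.$$
So the Gram matrix of the vectors $(\sqrt{\eta_i}\,p_i,\ \eta_i)$ is nonpositive on edges. Its trace is $\sum\eta_i$, and its entries sum to at least $(\sum\eta_i)^2$. By (3), $\sum\eta_i\le\vartheta^+$. Taking $p=0$ and using $\Lambda=\|K_+\|_F^2+\|K_-\|_F^2$ gives the lower bound on $\Lambda$.

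For the upper bound, write an optimal $Z$ in (3) as the Gram matrix of vectors $w_i$. Let $\xi$ be the unit vector along $\sum w_i$. Set $v_i=w_i/|w_i|$ if $\langle w_i,\xi\rangle>0$, and otherwise let $v_i$ be a new unit vector orthogonal to everything else. Then $\langle v_i,v_j\rangle\le0$ on edges, and $0\le\langle v_i,\xi\rangle\le1$. By Cauchy–Schwarz,
$$\sqrt{\vartheta^+}=\sum_i\langle w_i,\xi\rangle\le\sum_i|w_i|\langle v_i,\xi\rangle\le\Big(\sum_i\langle v_i,\xi\rangle\Big)^{1/2}.$$
So the mean $\bar v$ has $|\bar v|\ge\psi$. The keys $v_i-\bar v$ and queries $v_i$ give a feasible matrix, of nuclear norm at most $\sqrt{M(1-\psi^2)}\sqrt M$. ∎

### C.3 Proof of Lemma B.3

The matrix $L$ is $L_\pi$ for the constant weights $1/(d+d')$. It is symmetric, so
$$\sum_{(i,j):\,i\sim j}\frac{\gamma_{ij}}{d+d'}=\operatorname{tr}K_+LK_+^\top-\operatorname{tr}K_-LK_-^\top.$$
Combine this with $\Lambda=\|K_+\|_F^2+\|K_-\|_F^2$, noting that the sum has $Md$ terms. ∎

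### C.4 Proof of Proposition 3.5

Suppose that $G$ has a vector $(1+d/d')$-coloring. Its Gram matrix times $d/(d+d')$ is feasible, so $\Lambda\le Md/(d+d')$. All terms in Lemma B.3 then vanish. Hence $K=Q$, and the rows of $Q$ lie in the $(-d')$-eigenspace of $A_G$. The constant weights are dual optimal, so $|q_i|^2=d/(d+d')$ by Lemma B.1. Thus $\gamma_{ij}=\frac12|q_i-q_j|^2$.

1. Here $d'=d$, and the bipartition is such a coloring. By connectivity, the eigenvectors are constant on each side.
2. With $k$ parts of size $n$, we have $d=(k-1)n$ and $d'=n$. Mapping the parts to a regular simplex gives such a coloring. The eigenvectors are constant on each part.
3. Here $d'=2\cos(\pi/M)$. The planar unit vectors $v_i$ at angles $i\pi(M-1)/M$ form such a coloring, and their two coordinates span the eigenspace. So $q_i=Rv_i$ for a linear map $R$. The $v_i$ lie on $M\geq3$ distinct lines and $|Rv_i|$ is a positive constant. Hence $R$ is a multiple of an isometry, and the $q_i$ are distinct.

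Each claim now follows from (5). ∎

### C.5 Proof of Corollary 4.2

Average an optimal $Z$ in (3) over the automorphisms of $G$. It then has diagonal entries $1/M$ and row sums $\psi$. So $MZ-\psi\mathbf 1\mathbf 1^\top$ is positive semidefinite, with diagonal $1-\psi$ and entries at most $-\psi$ on edges. This gives $\chi_v\le1/\psi$.

The Gram matrix of an optimal vector coloring, times $1-1/\chi_v$, is feasible for (4). With Lemma B.2,
$$M(1-\psi)+\|K_-\|_F^2\le\Lambda\le M(1-1/\chi_v)\le M(1-\psi).$$
Hence $\psi=1/\chi_v$, these scaled Gram matrices are optimal, and every optimal $X$ has $K=Q$.

An automorphism-averaged optimal $\pi$ has $(L_\pi)_{ii}=\Lambda/M$. By Lemma B.1, every optimal $X$ therefore has $|q_i|^2=1-1/\chi_v$. The constraints of (4) now say that the normalized $q_i$ form a vector $\chi_v$-coloring. ∎
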